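# On the Deletion of Redundant Constraints in Entropy Maximization and Matrix Balancing

Claude

*Autonomous unpublished manuscript*

ABSTRACT

We ask whether deleting redundant constraints can accelerate the row-action methods for entropy maximization, and by how much. All rates refer to the iteration linearized at the solution. For two blocks of disjoint zero-one rows, as in matrix scaling, a deletion never decreases the convergence factor $\sigma$. For Osborne's balancing method it at most doubles the asymptotic rate, and the constant two is sharp. For a fixed number $r\ge3$ of blocks and $m$ rows, it increases $1-\sigma$ by a factor $O(m^\alpha)$. Here $\alpha=1-2/r$ for the unrelaxed method, and $\alpha$ is given explicitly for every iteration parameter in $(0,2)$. Deleting a single row of a zero-one matrix attains this order for $r=3,4,6$, and attains it up to a factor $(\ln\ln m)^\alpha$ for the other $r$. Corresponding results are given for a prescribed finite accuracy.

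## 1. INTRODUCTION

We consider the problem

$$\min_x\sum_{j=1}^n x_j\ln\frac{x_j}{u_j}\qquad\text{subject to}\quad Ax=b,\quad x\ge0,\tag{1.1}$$

where $A$ is $m\times n$ without zero rows, $u>0$, and the solution $x^*$ is positive. In the applications the rows of $A$ are usually dependent, and one has to decide whether to keep the redundant ones.

Elfving [2] observed that deleting them slows down the method MART. He computed the loss for a transportation problem with constant solution [2, Lemma 6], and reported a reconstruction problem where the convergence factor $\sigma$ rose from $0.07$ to $0.99$. We ask the opposite question: *can a deletion help, and if so, by how much?* It will be answered for each of the three types of side conditions in [2].

Sec. 2 fixes the notation. In Sec. 3 we treat $r\ge3$ blocks of disjoint rows, the structure used in picture reconstruction. For an iteration parameter $0<\omega<2$, we show that a deletion multiplies $1-\sigma$ by at most a constant, depending on $r$ and $\omega$, times $m^\alpha$, where

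$$\alpha=\frac{2\varphi}{\pi},\qquad \tan\varphi=\frac{\omega}{2-\omega}\cot\frac\pi r,\qquad 0<\varphi<\frac\pi2 .\tag{1.2}$$

For $\omega=1$ this gives $\alpha=1-2/r$. If the error is only to be reduced by a factor $e^{-L}$, and the reduced system needs at least $L$ sweeps for this, then $m$ may be replaced by $\min(m,L)$.

In Sec. 4 we show that these exponents are exact, already for zero-one matrices and one deleted row. For instance, with three blocks and $\omega=1$, omitting one equation which follows from the others can divide the asymptotic number of sweeps by a constant times $m^{1/3}$. For $r\notin\{3,4,6\}$ a factor $(\ln\ln m)^\alpha$ remains between our upper and lower bounds.

Sec. 5 shows that a deletion never helps when $r=2$, which covers the transportation constraints. In Sec. 6 we prove, for matrix balancing with $\omega=1$, that the best possible bound on the gain is two, although the number of blocks is then unbounded.

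## 2. THE ALGORITHM AND ITS ITERATION MATRIX

MART takes the rows $a_i^T$ in cyclic order and replaces $x_j$ by $x_j(b_i/a_i^Tx)^{\omega a_{ij}}$. Let the rows form consecutive blocks, $A^T=(A_1,\dots,A_r)$, such that

$$a_{ij}\in\{0,1\},\quad\text{and each column of $A$ has at most one nonzero in each block.}\tag{2.1}$$

Put $\hat A=A\operatorname{diag}(x^*)^{1/2}$. Let $R_j$ be the span of the rows of $\hat A$ in block $j$, let $P_j$ be the orthogonal projection onto $R_j$, and let $V=R_1+\dots+R_r$. By [2, (3.8) and (4.2a)], the scaled error of the linearized iteration is multiplied in each sweep by

$$Q=(I-\omega P_r)\cdots(I-\omega P_1)\big|_V ,\tag{2.2}$$

and the convergence factor is the spectral radius $\sigma=\rho(Q)$. Norms are Euclidean. We denote by $k(L)$ the least $k$ with $\|Q^k\|\le e^{-L}$.

A set of rows is *redundant* if its deletion leaves the rank unchanged. Quantities belonging to the reduced system carry a prime. The solution $x^*$ and the space $V$ are unchanged, while $R_j'\subset R_j$. Hence, if $\ell$ is the smallest eigenvalue of $\sum P_j$ on $V$,

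$$0<\ell'\le\ell.\tag{2.3}$$

Put $\varepsilon=1/\omega-1/2$. For $y=y_0$ in the complexification of $V$, define

$$z_j=\omega P_jy_{j-1},\qquad y_j=y_{j-1}-z_j,\qquad d=\sum\|z_j\|^2 .$$

Expanding each $\|y_j\|^2$ gives

$$\|y\|^2-\|Qy\|^2=2\varepsilon d .\tag{2.4}$$

Thus $\|Q\|<1$, and we may define

$$C=(I-Q)^{-1}-\tfrac12I .$$

Its numerical range is denoted by $W(C)$. Throughout, $c$ is a positive constant depending only on $r$ and $\omega$, not always the same.

Let $S$ be the $r\times r$ matrix with $S_{il}=\frac12\operatorname{sign}(i-l)$. Summing geometric series, we find for $f_p=(e^{2\pi ipl/r})_{l=1}^r$, $1\le p<r$, that

$$Sf_p=-\tfrac i2\cot(\pi p/r)\,f_p+\text{const}\cdot(1,\dots,1)^T.\tag{2.5}$$

So the compression of $S$ to the vectors with zero sum has norm $\frac12\cot(\pi/r)$, which equals $\varepsilon\tan\varphi$ for $r\ge3$.

LEMMA 1. *Let $r\ge3$.*

(i) *Every $\zeta\in W(C)$ satisfies*
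$$\operatorname{Re}\zeta\ge\varepsilon/r,\qquad |\operatorname{Im}\zeta|\le\tan\varphi\operatorname{Re}\zeta+(r\operatorname{Re}\zeta/\varepsilon)^{1/2}.$$
*In particular $|\zeta|\le c\operatorname{Re}\zeta$.*

(ii) $(1-\|Q\|)^{-1}\le c\|C'\|$.

(iii) $1/c\le(1-\sigma)\rho(C)\le1$.

*Proof.* Let $v=y-Qy=\sum z_j$ be a unit vector, so that $Cv=y-v/2$ and $1\le rd$. We have
$$\langle y,z_j\rangle=\|z_j\|^2/\omega+\sum_{l<j}\langle z_l,z_j\rangle .$$
Summing over $j$ and subtracting $\|v\|^2/2$ gives
$$\langle Cv,v\rangle=\varepsilon d+\sum_{j,l}S_{jl}\langle z_l,z_j\rangle ,$$
where the last sum is purely imaginary. Write $z_j=z_j^0+v/r$. Then $\sum z_j^0=0$ and $\sum\|z_j^0\|^2\le d$. By (2.5), the $z_j^0$ contribute at most $\varepsilon d\tan\varphi$ to the modulus of the sum. The term containing $v$ twice vanishes. Since $\|S\|\le r/2$, the mixed terms contribute at most $(rd)^{1/2}$. This proves (i).

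Next, $\|P_jy\|\le\|z_j\|/\omega+\sum_{l<j}\|z_l\|\le cd^{1/2}$ for every $y$. Hence $\ell\|y\|^2\le cd$, and (2.4) gives $\ell\le c(1-\|Q\|)$. On the other hand, choose the unit vector $v$ with $\sum\|P_jv\|^2=\ell$. Then $1=\sum\langle z_j,P_jv\rangle\le(d\ell)^{1/2}$, and so $\|C\|\ge\varepsilon d\ge\varepsilon/\ell$. Applying this last inequality to the reduced system and using (2.3), we get (ii).

The eigenvalues of $C$ and $Q$ are related by $\zeta=(1+\lambda)/(2-2\lambda)$. Thus $|\zeta|\le1/(1-\sigma)$, and by (i),
$$1-|\lambda|^2=8\operatorname{Re}\zeta/|2\zeta+1|^2\ge1/(c|\zeta|).$$
This gives (iii). ■

We will also need the dual form. Write $H=\hat A\hat A^T=D+E+E^T$, with $D$ diagonal and $E$ strictly lower triangular, and put
$$Y=\varepsilon D+\tfrac12(E-E^T).$$
A sweep of (2.2) is a linear SOR sweep for $H$, so $(I-Q)\hat A^T=\hat A^T(Y+H/2)^{-1}H$. It follows that

$$Y\beta=\zeta H\beta\quad\Longrightarrow\quad C\hat A^T\beta=\zeta\hat A^T\beta ,\tag{2.6}$$

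and that $C$ is similar to $H^{-1}Y$ when $H$ is nonsingular.

We close the section with some background. Adding a redundant equation in order to speed up a relaxation is a device of Gauss, whose effect on single step iterations was examined by Ostrowski [6]. That it need not help is not claimed as new here. Zanella and Roberts [11] computed rates of Gibbs samplers under identifiability constraints, the statistical counterpart of a deletion, for special designs. We know of no earlier determination of the largest gain in terms of $m$, $r$ and $\omega$.

For $\omega=1$, the estimate $\ell\le c(1-\|Q\|)$ and sectorial bounds for products of projections are found in Badea and Seifert [1]. The union of the numerical ranges of such products was determined by Swartworth et al. [7]. The use of Phragmén–Lindelöf arguments for operators with numerical range in a sector is classical [3], and Lemma 2 below is a quantitative form of it. The equations (4.2) have the form of the Bethe equations, and we borrow the variational way of solving them from Yang and Yang [9]. Encoding linear equations by sums of few terms, as in Sec. 4, is a familiar reduction; cf. [4].

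## 3. A BOUND ON THE GAIN

In this section $r\ge3$. Only (2.2) and the inclusions $R_j'\subset R_j$ are used, so the results hold for arbitrary subspaces with the same sum $V$, where $\dim V\le m$. The first step is to bound $\|C\|$ by the logarithm of a resolvent bound.

LEMMA 2. *There is an $R_0>0$, depending only on $r$ and $\omega$, with the following property. Let $0<R\le R_0$ and $\Lambda\ge1$. If $G(\kappa)=(I-\kappa C)^{-1}$ exists and satisfies $\|G(\kappa)\|\le e^\Lambda$ for $|\kappa|\le2R$, then $\|C\|\le c\Lambda^\alpha/R$.*

*Proof.* Put $\gamma=1/\alpha$, $\delta=R\Lambda^{-\alpha}/4$, and $\mathcal K=\{1/\zeta:\zeta\in W(C)\}$. For unit $v$ we have $\|(I-\kappa C)v\|\ge|1-\kappa\langle Cv,v\rangle|$. Therefore
$$\|G(\kappa)\|\le1+|\kappa|/\operatorname{dist}(\kappa,\mathcal K).$$
By Lemma 1(i), each $\kappa_0\in\mathcal K$ satisfies $|\kappa_0|\le c\operatorname{Re}\kappa_0$ and $|\arg\kappa_0|\le\varphi+c|\kappa_0|^{1/2}$.

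The disk with center $\delta$ and radius $\delta\sin\varphi$ lies in the sector $|\arg|\le\varphi$. So any $\xi$ within distance $\delta\sin\varphi$ of $\kappa_0+\delta$ has $|\xi|\ge\operatorname{Re}\kappa_0$ and $|\arg\xi|\le\max(\varphi,|\arg\kappa_0|)$. Such a $\xi$ belongs to
$$\mathcal D=\{\xi\ne0:\ |\arg\xi|<\varphi+c_1|\xi|^{1/2}\},$$
with a suitable $c_1=c_1(r,\omega)$. Consequently

$$\|G(\xi-\delta)\|\le c(1+|\xi|/\delta)\qquad\text{for }\xi\notin\mathcal D.\tag{3.1}$$

Let $\Omega=\mathcal D\cap\{|\xi|<R\}$ and $\eta=c_1R^{1/2}$. We take $R_0$, and hence $\eta$, small; in particular $\varphi+\eta<\pi/2$. With $s=|\xi|/R$ and $\theta=|\arg\xi|$, consider the harmonic function
$$h(\xi)=\operatorname{Re}\big[(\xi/R)^\gamma-\tfrac12(\xi/R)^{\gamma+1/2}\big]=s^\gamma\big[\cos\gamma\theta-\tfrac12s^{1/2}\cos(\gamma+\tfrac12)\theta\big].$$

On the two sides of $\Omega$ we have $\theta=\varphi+\eta s^{1/2}$. For small $\eta$ the last bracket is then at least $s^{1/2}\big(\frac12\sin\frac\varphi2-\gamma\eta\big)\ge0$. For $s=1$ the bracket is positive on $0\le\theta\le\varphi$. By continuity it exceeds some $h_0=h_0(r,\omega)>0$ on the whole arc bounding $\Omega$, if $\eta$ is small.

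The subharmonic function $\ln\|G(\xi-\delta)\|-\ln|1+\xi/\delta|$ is at most $c$ on the sides, by (3.1), and at most $\Lambda$ on the arc. It is therefore at most $c+\Lambda h/h_0$ in $\Omega$. For $|\xi|\le2\delta$ we have $h\le\frac32(2\delta/R)^\gamma\le1/\Lambda$. Together with (3.1), this shows that $\|G(\kappa)\|\le c$ for $|\kappa|\le\delta$. Since $C$ is the derivative of $G$ at $0$, Cauchy's estimate gives $\|C\|\le c/\delta$. ■

THEOREM 1. *Let $r\ge3$ and $0<\omega<2$, and let any redundant set of rows be deleted. Then*

$$1-\sigma'\le c\,m^\alpha(1-\sigma),\tag{3.2}$$

*and, for every $L\ge1$,*

$$k(L)\le c\,\min(m,L)^\alpha\max(k'(L),L).\tag{3.3}$$

*Proof.* We apply Lemma 2 to $C'$, with two different resolvent bounds.

Put $\tau=1/(1-\sigma')\ge\rho(C')$ and $M=\tau(\tau I+C')^{-1}$. As $W(C')$ lies in the right half plane, $\|M\|\le1$ and $\|I-M\|\le1$. For $|\kappa|\le1/(2\tau)$, the operator
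$$T=(I-\kappa C')M=M-\kappa\tau(I-M)$$
has norm at most $3/2$, and its eigenvalues have modulus at least $1/4$. Hence
$$\|T^{-1}\|\le\|T\|^{\dim V-1}/|\det T|\le6^m,$$
and $G=MT^{-1}$ obeys the same bound. Lemma 2, with $R=\min(R_0,\frac14)/\tau$, gives

$$\|C'\|\le c\,m^\alpha/(1-\sigma').\tag{3.4}$$

Now (3.2) follows from Lemma 1(ii) and $\sigma\le\|Q\|$.

Next let $k=\max(k'(L),\lceil L\rceil)$, so that $\|Q'^k\|\le e^{-L}$. With $w=(2+\kappa)/(2-\kappa)$,
$$G(\kappa)=(1+\kappa/2)^{-1}\big[I+(w-1)(I-wQ')^{-1}\big].$$
For $|\kappa|\le L/(4k)$ we have $|w-1|\le L/(2k)$, and so $|w|^j\le e^{L/2}$ for $j\le k$. Hence
$$(I-wQ')^{-1}=(I-w^kQ'^k)^{-1}\sum_{j<k}w^jQ'^j$$
has norm at most $3ke^{L/2}$, and $\|G(\kappa)\|\le e^{3L}$. Lemma 2, with $R=\min(R_0,\frac18)L/k$, gives $\|C'\|\le cL^\alpha k/L$.

Moreover $1-\sigma'\ge1-e^{-L/k}\ge L/(2k)$, so (3.4) gives $\|C'\|\le cm^\alpha k/L$. Since $k(L)\le1+L/(1-\|Q\|)$, Lemma 1(ii) yields (3.3). ■

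## 4. SIDE CONDITIONS THAT ATTAIN THE BOUND

We first construct a rational function having poles close to the origin and all its zeros at $1$. The poles will describe the full system, and the zeros the reduced one.

LEMMA 3. *Let $0<\psi<\pi/2$ and $N\ge1$. There are numbers $0<s_1<\dots<s_N$ and $a_1,\dots,a_N>0$ such that*

$$F(\kappa):=\frac{(1-\kappa)^{2N}}{\prod_j(1-\kappa e^{i\psi}/s_j)(1-\kappa e^{-i\psi}/s_j)}=1-\kappa\sum_ja_j\Big(\frac1{s_j-\kappa e^{i\psi}}+\frac1{s_j-\kappa e^{-i\psi}}\Big),\tag{4.1}$$

*and*
$$\min(s_1,1)\le72\Big(\frac{\ln(16/\sin\psi)}{4N}\Big)^{2\psi/\pi}.$$

*Proof.* For $0<\theta<\pi$ put $\chi_\theta(v)=\arg(1-e^{v-i\theta})-(\pi-\theta)/2$. This function of $v\in\mathbb R$ is odd and tends exponentially to $\pm(\pi-\theta)/2$. So it has an even primitive $\Theta_\theta(v)=\frac12(\pi-\theta)|v|+O(1)$. Define
$$\Phi(v)=2N\sum_j\Theta_\psi(v_j)-\sum_{j<l}\Theta_{2\psi}(v_j-v_l)-\sum_j\big(\pi j-\tfrac12\pi N-\psi\big)v_j .$$
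On the cone $v_1\le\dots\le v_N$,
$$\Phi(v)=\sum_j\big[N(\pi-\psi)|v_j|-d_jv_j\big]+O(1),\qquad d_j=(\pi-\psi)(2j-N)-\pi/2 .$$
Since $|d_j|<N(\pi-\psi)$, the function $\Phi$ attains its minimum on the cone. Sorting the $v_j$ increasingly does not increase $\Phi$, so this is a minimum over $\mathbb R^N$. With $s_j=e^{v_j}$, the equations $\nabla\Phi=0$ read

$$2N\arg(1-s_je^{-i\psi})-\sum_{l=1}^N\arg(1-e^{-2i\psi}s_j/s_l)=\pi j-\psi,\qquad j=1,\dots,N.\tag{4.2}$$

The right sides are distinct, and hence so are the $s_j$.

The function $(F(\kappa)-1)/\kappa$ vanishes at infinity and has only the simple poles $s_je^{\mp i\psi}$. In its partial fraction expansion, the coefficient of $-1/(s_j-\kappa e^{i\psi})$ is
$$a_j=\frac{-e^{i\psi}(1-s_je^{-i\psi})^{2N}}{\prod_{l\ne j}(1-s_j/s_l)\prod_l(1-e^{-2i\psi}s_j/s_l)} .$$
By (4.2), its argument is $\pi+\psi+(\pi j-\psi)-\pi(j-1)=2\pi$. So $a_j>0$, and (4.1) follows because $F$ is real on the real axis.

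It remains to estimate $s=\min(s_1,1)$. Put $\Gamma=\sum a_j/s_j$ and $\delta=s/72$. The first expression in (4.1) shows that $F(s/2)>0$. The second shows that $F(s/2)\le1-2s\Gamma/9$. Hence $\Gamma\le9/(2s)=1/(16\delta)$, and
$$F(2\delta)\ge1-8\delta\Gamma\ge\tfrac12 .$$

In the sector $|\arg(\kappa-\delta)|<\psi$ we have $|\kappa|\ge\delta$ and $|s_j-\kappa e^{\pm i\psi}|\ge\delta\sin\psi$. Therefore $s_j/|s_j-\kappa e^{\pm i\psi}|\le2|\kappa|/(\delta\sin\psi)$. By (4.1), the analytic function $f(\kappa)=\delta^2F(\kappa)/\kappa^2$ satisfies $|f|\le2/\sin\psi$ in this sector. It has a zero of order $2N$ at $1$, and $f(2\delta)\ge1/8$.

Map the sector onto the right half plane by $(\kappa-\delta)^{\pi/(2\psi)}$, and put $q=(\delta/(1-\delta))^{\pi/(2\psi)}$. The Schwarz lemma gives
$$\frac18\le\frac2{\sin\psi}\Big(\frac{1-q}{1+q}\Big)^{2N}\le\frac2{\sin\psi}e^{-4Nq}.$$
Since $\delta\le q^{2\psi/\pi}$, the estimate follows. ■

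Put $m_*=m$ if $r\in\{3,4,6\}$, and $m_*=m/\ln\ln m$ otherwise.

THEOREM 2. *Let $r\ge3$, $0<\omega<2$, and $m\ge m_0(r,\omega)$. There is a problem* (1.1) *with the structure* (2.1) *and at most $m$ rows, and there is one redundant row, whose deletion gives*

$$\sigma,\sigma'\ge\tfrac12,\qquad 1-\sigma'\ge m_*^\alpha(1-\sigma)/c .\tag{4.3}$$

*The remaining rows are linearly independent. Moreover, for all $L\ge m$,*

$$k'(L)\ge L,\qquad k(L)\ge m_*^\alpha\,k'(L)/c.\tag{4.4}$$

Thus the exponent in (3.2) is exact. So is that in (3.3), as is seen by using the theorem with $\lfloor\min(m,L)\rfloor$ in place of $m$.

*Proof.* Any $x^*>0$ solves (1.1) for $b=Ax^*$ and $u=\exp(1)x^*$. We are therefore free to choose the *weight* $x_j^*$ of each column. We have

$$\beta^TH\beta=\sum_jx_j^*\Big(\sum_{i:\,a_{ij}=1}\beta_i\Big)^2,\tag{4.5}$$

and we say that a column *imposes* the equation that its inner sum be zero. Let $N$ be a large integer.

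*Step 1: a rational plane.* Consider the plane in $\mathbb R^r$ spanned by the real and imaginary parts of $f_1$ in (2.5). It is described by $\sum z_l=0$ and equations
$$z_l=g_lz_1+h_lz_2,\qquad 3\le l\le r-1 .$$
The coefficients are integer polynomials in $2\cos(2\pi/r)$, and hence integers if $r=3,4,6$. In these cases let $\Pi$ be this plane and put $p=1$. Otherwise put $p=\lceil\log_2\ln N\rceil$, and define $\Pi$ by rounding $g_l$ and $h_l$ to multiples of $2^{-p}$.

In a suitable orthonormal basis of $\Pi$, the compression of $\varepsilon I+S$ is $\rho_0J$, where $\rho_0>0$ and $J$ is a rotation through an angle $\psi$. By (2.5), $\psi=\varphi$ for the unrounded plane. Since $\psi$ depends smoothly on the coefficients, $|\psi-\varphi|\le c/\ln N$ in all cases. Take $s_j,a_j$ from Lemma 3 for this $\psi$. For large $N$,

$$s_1\le cN^{-\alpha}.\tag{4.6}$$

Let $e_0\ne0$ be the vector in $\Pi$ which represents the functional $z\mapsto z_1$, and put
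$$M_0=\frac1{\varepsilon\|e_0\|^2},\qquad M_j=\frac1{\rho_0a_j},\qquad K_j=\frac{s_j}{a_j}\quad(1\le j\le N).$$

*Step 2: the matrix.* Let $t>0$ be small. We use the following rows and columns.

(a) For each $j=1,\dots,N$, take $r$ rows, one in each block, and call their dual variables $z^{(j)}\in\mathbb R^r$. One column of weight $M_j$ meets exactly these rows. Each of the rows also has a column of weight $t^2K_j$ which meets no other row.

(b) Take two rows, in blocks 1 and 2, with variables $y,\tilde y$. One column of weight $M_0$ meets exactly these two rows.

(c) Take auxiliary rows, and columns of weight $t$, as follows. Each new row comes with a column joining it to one or two older rows, all in different blocks. This column imposes that the new variable be minus the sum of the older ones.

Since $r\ge3$, at most three steps of type (c) copy any variable, with either sign, into any block. Hence an addition or a subtraction costs a bounded number of rows. Multiplication by an integer of size $O(2^p)$ costs $O(p)$ rows, by doubling. In this way we compute all the expressions
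$$2^p\big(z^{(j)}_l-g_lz^{(j)}_1-h_lz^{(j)}_2\big),\qquad 3\le l\le r-1,$$
with the coefficients of $\Pi$. We impose that each of them be zero by a column of weight $t$ meeting only the corresponding row. Finally we compute $y+\sum_jz^{(j)}_1$ in a row $i^*$. This is the row to be deleted.

The matrix satisfies (2.1) and has at most $cNp$ rows. We may therefore take $N\ge m_*/c$.

By (4.5), $H=H_0+tH_1+t^2H_2$ with positive semidefinite terms. The common nullspace $\mathcal N$ of $H_0$ and $H_1$ is parametrized by $z=(z^{(1)},\dots,z^{(N)})\in\Pi^N$ and $y\in\mathbb R$. On $\mathcal N$, the form $H_2$ is $z^TKz$ with $K=\bigoplus K_jI_2$. Also $Y=Y_0+O(t)$, and on $\mathcal N$ the bilinear form $Y_0$ is

$$Y_z\oplus2\varepsilon M_0,\qquad Y_z=\bigoplus_jM_j\rho_0J,\tag{4.7}$$

in the coordinates $(z,y)$.

The nullspace of $H$ is spanned by the vector $\nu\in\mathcal N$ with $z=0$ and $y=1$. As $\nu_{i^*}=1$, row $i^*$ is redundant and the other rows are independent.

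*Step 3: the reduced system.* The matrices $H'$ and $Y'$ are obtained by setting $\beta_{i^*}=0$. On $\mathcal N$ this means $y=-\mathbf e^Tz$, where $\mathbf e=(e_0,\dots,e_0)$. Let $U$ map $z\in\Pi^N$ to the corresponding vector $\beta$. Then

$$t^2H'^{-1}\to UK^{-1}U^T\qquad(t\to0).\tag{4.8}$$

Indeed, $t^2v^TH'^{-1}v=\max_\beta\,(2v^T\beta-t^{-2}\beta^TH'\beta)$, and this decreases to the maximum over the range of $U$.

It follows that the nonzero eigenvalues of $\lim t^2H'^{-1}Y'$ are those of $K^{-1}(Y_z+2\varepsilon M_0\mathbf e\mathbf e^T)$. By the determinant formula for a rank one change, the choice of the weights, and (4.1),
$$\det\big(K-\kappa Y_z-2\kappa\varepsilon M_0\mathbf e\mathbf e^T\big)=\det(K-\kappa Y_z)\,F(\kappa)=(1-\kappa)^{2N}\det K .$$
All these eigenvalues thus equal $1$, and $t^2\rho(C')\to1$.

*Step 4: the full system.* Put $Z=Y-Y\nu\nu^TY/(\nu^TY\nu)$, and let $Z'$ be $Z$ without row and column $i^*$. We claim that every eigenvalue $\zeta$ of $H'^{-1}Z'$ is an eigenvalue of $C$.

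To see this, extend an eigenvector to a vector $\beta$ with $\beta_{i^*}=0$. Then $(Z-\zeta H)\beta$ vanishes outside the position $i^*$ and is orthogonal to $\nu$, so it is zero. The vector $\hat\beta=\beta-\nu(\nu^TY\beta)/(\nu^TY\nu)$ therefore satisfies $Y\hat\beta=\zeta H\hat\beta$, and $H\hat\beta=H\beta\ne0$. The claim follows from (2.6).

By (4.7), $\nu^TY\nu\to2\varepsilon M_0$ and $U^TZ'U\to Y_z$. By (4.8), the nonzero eigenvalues of $\lim t^2H'^{-1}Z'$ are those of $K^{-1}Y_z$, namely $e^{\pm i\psi}/s_j$. Hence $\liminf t^2\rho(C)\ge1/s_1$. For small $t$, Lemma 1(iii), Step 3 and (4.6) now give (4.3).

*Step 5: finite accuracy.* The contraction $T=Q'^{\lceil1/(1-\sigma')\rceil}$ has spectral radius at most $1/e$. On the circle $|\lambda|=\frac12$, the determinant estimate used for Theorem 1 gives
$$\|(\lambda I-T)^{-1}\|\le\big(\tfrac32\big)^m\big(\tfrac12-\tfrac1e\big)^{-m}\le12^m .$$
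By Cauchy's formula, $\|T^j\|\le12^m2^{-j}$. So $k'(L)\le cL/(1-\sigma')$ for $L\ge m$. On the other hand, $k(L)\ge L/|\ln\sigma|\ge L/(2-2\sigma)$ and $k'(L)\ge L/|\ln\sigma'|\ge L$. Together with (4.3), this proves (4.4). ■

REMARK 1. The factor $\ln\ln m$ comes only from the rounding. If real entries are admitted, each equation of the unrounded plane is imposed by a single column. Then (4.3) and (4.4) hold with $m_*=m$ for all $r\ge3$. In that case (2.2) describes the nonlinear SOR method [2, Lemma 3].

REMARK 2. By continuity the weights in (4.3) may be taken rational. Repeating columns then makes $x^*$ and $u$ constant, without changing $m$. The examples are not, however, claimed to arise from a geometric arrangement of rays.

## 5. TRANSPORTATION CONSTRAINTS

For two blocks the situation is different. The following statement is a simple consequence of Young's theory [10], and we include it to complete the picture.

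THEOREM 3. *If $r=2$ and $0<\omega<2$, then $\sigma'\ge\sigma$ for every deletion of redundant rows.*

*Proof.* If $R_1=R_2$, then $\sigma=(1-\omega)^2$, while $|\det Q'|\ge|1-\omega|^{2\dim V}$. So assume $R_1\ne R_2$. Decompose $V$ into lines and planes invariant under both projections. This shows that $\ell=1-\cos\Psi$, where $\Psi$ is the smallest nonzero principal angle between $R_1$ and $R_2$, or $\pi/2$ if there is none. It also shows that $\sigma$ is the largest modulus of a root of
$$(\lambda+\omega-1)^2=\lambda\omega^2\cos^2\Psi .$$
This modulus is nondecreasing in $\cos\Psi$. By (2.3), $\ell'\le\ell\le1$, so that $R_1'\ne R_2'$ and $\cos\Psi'\ge\cos\Psi$. ■

REMARK 3. Let $x^*$ be a positive trip table with total $T$, let $\omega=1$, and delete the constraint of an origin with sum $b_i$. Then $R_1'\cap R_2=\{0\}$, so $\sigma'=\|P_1'P_2\|^2$. Testing with the vector $(\sqrt{x_j^*})\in R_2$ gives
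$$\sigma'\ge\max(\sigma,\,1-b_i/T).$$
Thus the loss found for constant tables in [2, Lemma 6] extends, as a lower bound, to all positive tables.

## 6. MATRIX BALANCING

For the balancing of an irreducible matrix of order $m$, the side conditions form a node-arc incidence matrix [2, Sec. 6]. Then $H$ is the Laplacian of a connected graph with edge weights $x^*_{ij}+x^*_{ji}$. Any one row is redundant, and deleting it means that one index is never rescaled. Osborne's method [5] has the iteration matrix (2.2), with $\omega=1$ and one row in each block. Since $r=m$, Theorem 1 gives no uniform bound, but the signs in $H$ do.

THEOREM 4. *For Osborne's method, with any cyclic order and any one row deleted, $\sigma^2\le\sigma'$. Thus the deletion at most doubles the asymptotic rate $-\ln\sigma$. The constant two is best possible, already for $m=3$.*

*Proof.* A cyclic shift of the order changes neither $\sigma$ nor $\sigma'$. So we may assume that the last row is deleted, and then $\sigma\le\|Q'\|$. Scale the rows of $\hat A'$ to unit length. Then $H'=I-B-B^T$, where $B\ge0$ is strictly lower triangular. Put $W=B+B^T$ and $\mu=\rho(W)<1$. If $\mu=0$, then $Q'=0$. Otherwise we show that
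$$\|Q'\|^2\le\mu^2\le\sigma' .$$

The Perron vectors of the irreducible components of $W$ give a vector $p>0$ with $Wp\le\mu p$. For real $\beta$, put $\Sigma=\sum_{i<j}W_{ij}\beta_j^2p_i/p_j$. The Cauchy–Schwarz inequality gives $\|B^T\beta\|^2\le\mu\Sigma$. Furthermore,
$$\beta^TH'\beta\ge\sum_{i<j}W_{ij}\Big[\frac1\mu\Big(\beta_i^2\frac{p_j}{p_i}+\beta_j^2\frac{p_i}{p_j}\Big)-2\beta_i\beta_j\Big]\ge\Big(\frac1\mu-\mu\Big)\Sigma .$$
Hence, in the order of quadratic forms,
$$(I-B)(I-B^T)=H'+BB^T\le H'/(1-\mu^2).$$
For $y=\hat A'^T\beta$, inverting this inequality and using (2.4) gives
$$\|y\|^2-\|Q'y\|^2=\|(I-B)^{-1}H'\beta\|^2\ge(1-\mu^2)\beta^TH'\beta=(1-\mu^2)\|y\|^2 .$$
So $\|Q'\|\le\mu$.

The inequality $\mu^2\le\sigma'$ is classical (see Varga [8]), and has the following short proof. The operator $Q'$ is similar to the nonnegative matrix $(I-B)^{-1}B^T$. For $\theta>\sigma'$ there is therefore a vector $\xi>0$ with $\theta\xi>(\theta B+B^T)\xi$. Let $q\ge0$ be a unit eigenvector of $W$ for $\mu$. Multiply the $i$th inequality by $q_i^2/\xi_i$ and sum over $i$. This gives
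$$\theta>\sum_{i>j}W_{ij}\big(\theta q_i^2\xi_j/\xi_i+q_j^2\xi_i/\xi_j\big)\ge\theta^{1/2}\mu ,$$
so $\theta>\mu^2$. Letting $\theta$ decrease to $\sigma'$ proves the inequality.

Finally let $m=3$, and let $x^*$ be symmetric, with edge weights $\theta$ on $\{1,2\}$ and $1-\theta$ on $\{1,3\}$ and $\{2,3\}$. The space $V$ is a plane, and each $I-P_i$ projects onto a line. The convergence factor is then the product of the cosines of the angles between cyclically consecutive lines. Deleting row 3, we obtain
$$\sigma=\tfrac12\theta(1-\theta),\qquad\sigma'=\theta^2 .$$
The deletion helps whenever $\theta<1/3$, and $\ln\sigma'/\ln\sigma\to2$ as $\theta\to0$. ■
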